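# THE θ-SUBDIFFERENTIAL OF THE MEAN VALUE FUNCTIONAL: SEPARABLE SPACES, NUCLEAR SPACES AND FINITELY ADDITIVE MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $f(x,\omega)$ be convex in $x\in\mathbb R^n$ and integrable in $\omega$ for each $x$. Hiriart-Urruty proved that every θ-subgradient of the mean $Ef$ is an expectation of approximate subgradients of the functions $f(\cdot,\omega)$, with tolerances of mean θ. We extend this theorem in three ways.

1. On a separable locally convex space, an exact formula holds as soon as $Ef$ is finite and continuous at one point. No continuity is required of $f(\cdot,\omega)$. The subgradients are linear forms on an explicit random subspace, and a normal term appears if $Ef$ takes the value $+\infty$.
2. For lower semicontinuous integrands on a Fréchet space, and a probability that is not purely atomic, the original statement holds with ordinary subgradients if and only if the space is nuclear. Otherwise a single integrand violates it at every point and for every θ.
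3. On $\mathbb R^n$, countable additivity can be dropped. For a nonzero positive linear functional on a lattice of functions containing its negligible functions, the theorem holds if and only if the lattice is complete in mean.

## I - Notation and recalled results

$X$ is a real Hausdorff locally convex space with dual $X^*$, and $(\Omega,\mathcal A,P)$ is a complete probability space. We write $\mathcal L^1_+(\theta)$ for the set of nonnegative random variables of mean θ. If $g$ is finite at $x$, then $\partial_\theta g(x)$ is the set of $x^*\in X^*$ such that $g(y)\ge g(x)+\langle x^*,y-x\rangle-\theta$ for all $y$. For a seminorm $q$ we put $q^*(a)=\sup\{\langle a,y\rangle: q(y)\le1\}$.

**I.1. Definitions :** A *convex integrand* is a function $f:X\times\Omega\to\mathbb R\cup\{+\infty\}$ such that each $f(\cdot,\omega)$ is convex, and each $f(x,\cdot)$ is measurable with integrable negative part. It is *closed* if each $f(\cdot,\omega)$ is lower semicontinuous (l.s.c.). We set $Ef(x)=\int f(x,\omega)\,dP(\omega)$, and often omit ω. Two hypotheses will be used:

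- **(H)** $f(x,\cdot)$ is integrable for every $x$.
- **(C)** $Ef$ is finite and continuous at $0$.

By translation, any other point could replace $0$ in (C).

**I.2. Definition :** Let $M(\omega)$ be a set of linear forms, each defined on a subspace of $X$. Then $E\{M\}$ is the set of $x^*\in X^*$ for which one can choose $u(\omega)\in M(\omega)$ a.s. with the following property: for each $y\in X$, the function $\langle u(\cdot),y\rangle$ is a.s. defined, integrable, and of mean $\langle x^*,y\rangle$. We then write $x^*=E(u)$.

**I.3. Hiriart-Urruty's theorem** ([5], Theorem II.4.2) **:** *If $X=\mathbb R^n$ and the convex integrand $f$ satisfies (H), then for all $x$ and all $\theta\ge0$*

$$\partial_\theta Ef(x)=\bigcup_{\alpha\in\mathcal L^1_+(\theta)}E\{\partial_{\alpha(\omega)}f(x,\omega)\}.\tag{F}$$

The versions of (F) in infinite dimension known to us assume regularity of the individual functions, such as continuity ([2], [7], [16]) or an integrable majorant on a ball ([4], Theorem 6.9). Without it, the known formulas involve limits, closures, or intersections over finite-dimensional subspaces ([2], [3], [6], [11]). We shall determine what follows from hypotheses on the mean alone.

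**I.4. Classical tools**

a) *Hahn–Banach.* Let φ be a convex function on a vector space, with values in $\mathbb R\cup\{+\infty\}$ and absorbing domain. A linear form majorized by φ on a subspace extends to a linear form majorized by φ everywhere. (Use the sublinear function $\inf_{t>0}\varphi(ty)/t$.)

b) *Yosida–Hewitt* [17]. Let μ be a finite measure. A bounded finitely additive set function that vanishes on μ-null sets is uniquely a sum $g\mu+\sigma$, where $g\in L^1(\mu)$ and σ is carried by sets of arbitrarily small μ-measure.

c) *Nuclear spaces* ([14], §4.1). Each of the following properties is equivalent to the nuclearity of $X$.

**(N1)** For each continuous seminorm $p$ there are a continuous seminorm $q$, numbers $\lambda_k\ge0$ with $\sum\lambda_k\le1$, forms $a_k$ with $q^*(a_k)\le1$, and vectors $x_k$ with $p(x_k)\le1$, such that
$$p\Big(y-\sum_{k\le m}\lambda_k\langle a_k,y\rangle x_k\Big)\to0\qquad\text{for all }y\in X.$$

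**(N2)** For each continuous seminorm $p$ there are a continuous seminorm $q\ge p$ and a constant $L$ such that $\sum q^*(a_i)\le L$ for every finite family in $X^*$ with $\sum|\langle a_i,\cdot\rangle|\le p$.

Property (N2) says that the adjoints of the linking maps are absolutely summing. Nuclear Fréchet spaces are separable, and nuclear Banach spaces are finite-dimensional.

## II - The mean value functional on a separable space

### II.1. Continuity of Ef

**II.1.1. Proposition :** *Let $X$ be a Fréchet space, or a locally convex inductive limit of Fréchet spaces. If $f$ is a closed convex integrand and $\operatorname{dom}Ef$ is absorbing, then (C) holds. In particular, (H) implies (C) for such $X$ and closed $f$.*

**Proof :** The convex function $\Phi=E(f^+)$ has the same domain as $Ef$. The set $U=\{y:\Phi(\pm y)\le\Phi(0)+1\}$ is absolutely convex and absorbing, and it is sequentially closed by Fatou's lemma. Its inverse image in each defining Fréchet space is a barrel, hence a neighbourhood of $0$. So $U$ is a neighbourhood of $0$, and $Ef$ is bounded above on it. ∎

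### II.2. Minorants with values in L¹

The following lemma is known in substance, and its method comes from [7] and [15]. See [10] for the calculus of convex operators. We prove the form we need.

**II.2.1. Lemma :** *Let μ be a finite measure on a set $S$, and $Y$ a vector space. Let $G$ be a convex map from $Y$ to the classes of measurable functions $S\to\mathbb R\cup\{+\infty\}$ with integrable negative part. Suppose that $D=\{y:\int G(y)<\infty\}$ is absorbing, and that $\ell-c\le\int G$, where ℓ is linear and $c\in\mathbb R$. Then there are a linear map $T:Y\to L^1(\mu)$ and $\beta\in L^1(\mu)$ such that*

$$Ty-\beta\le G(y)\quad(y\in Y),\qquad \int\beta+\ell(z)-\int Tz\le c\quad(z\in D).\tag{1}$$

*If $D=Y$, it follows that $\int Ty=\ell(y)$ for all $y$, and $\int\beta\le c$.*

**Proof :** For a simple function $\xi=\sum1_{A_i}y_i$, where $(A_i)$ is a finite measurable partition, put $I(\xi)=\sum\int_{A_i}G(y_i)$. This functional is convex with absorbing domain. By I.4 a), there is a linear form $\Lambda\le I+c$ that equals ℓ on constant functions.

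Put $\nu_y(A)=\Lambda(1_Ay)$. This is additive in $A$ and linear in $y$. If $t>0$ and $\pm ty\in D$, then
$$t|\nu_y(A)|\le|c|+\|G(0)\|_1+\|G(ty)\|_1+\|G(-ty)\|_1,$$
so $\nu_y$ is bounded. If $\mu(A)=0$, then $t\nu_y(A)\le c+\int G(0)$ for all real $t$, so $\nu_y(A)=0$. By I.4 b), $\nu_y=(Ty)\mu+\sigma_y$. Uniqueness makes $T$ linear, and $\sigma_y(S)=\ell(y)-\int Ty$.

Take $y_1=0,y_2,\dots,y_k\in Y$ and $z\in D$. The function $m=\max_i(Ty_i-G(y_i))$ is integrable, since it lies between $-G(0)$ and $\max_i(Ty_i+G(y_i)^-)$. Let ξ be a simple function that selects a maximizing $y_i$ at each point. Choose sets $B_j$ with $\mu(B_j)\to0$ that carry $\sigma_z$ and all the $\sigma_{y_i}$. Applying $\Lambda\le I+c$ to $\xi1_{S\setminus B_j}+z1_{B_j}$ gives
$$\int_{S\setminus B_j}m+\int_{B_j}(Tz-G(z))+\sigma_z(S)\le c.$$
Letting $j\to\infty$, we obtain $\int m+\sigma_z(S)\le c$.

The functions $m$ form an upward directed family, and their integrals are at most $c$ (take $z=0$). Their supremum β in $L^1(\mu)$ satisfies (1). ∎

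In (1) the exceptional null set depends on $y$, so the lemma does not yet give a subgradient of any single function $f(\cdot,\omega)$.

### II.3. Determination of the θ-subdifferential

**II.3.1. Definition :** Assume (C), and discard the null set where $f(0,\omega)=+\infty$. Put
$$X_\omega=\{y\in X:\ f(ty,\omega)<\infty\text{ and }f(-ty,\omega)<\infty\text{ for some }t>0\}.$$
By convexity, $X_\omega$ is a vector subspace. By (C), each fixed $y$ belongs to it a.s.

For $x\in X_\omega$ with $f(x,\omega)<\infty$, let $\partial^{\#}_\eta f(x,\omega)$ be the set of linear forms $u$ on $X_\omega$, continuous or not, such that
$$f(y,\omega)\ge f(x,\omega)+\langle u,y-x\rangle-\eta\qquad\text{for all }y\in X_\omega.$$
Finally, let $N_\eta(x)=\{z^*\in X^*:\langle z^*,y-x\rangle\le\eta\text{ for all }y\in\operatorname{dom}Ef\}$.

**II.3.2. Theorem :** *Let $X$ be separable, and let $f$ be a convex integrand satisfying (C). For all $x\in\operatorname{dom}Ef$ and $\theta\ge0$,*

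$$\partial_\theta Ef(x)=\bigcup_{0\le\eta\le\theta}\ \bigcup_{\alpha\in\mathcal L^1_+(\eta)}\Big(E\{\partial^{\#}_{\alpha(\omega)}f(x,\omega)\}+N_{\theta-\eta}(x)\Big).\tag{2}$$

*If (H) also holds, this is (F) with $\partial^\#$ in place of $\partial$ on the right.*

**Proof :** For the inclusion ⊃, fix $y\in\operatorname{dom}Ef$. Since $y\in X_\omega$ a.s., we can integrate the inequality defining $\partial^\#$ and add the one defining $N$.

Conversely, let $x^*\in\partial_\theta Ef(x)$. Apply Lemma II.2.1 with
$$G(y)=f(y,\cdot),\qquad \ell=x^*,\qquad c=\langle x^*,x\rangle-Ef(x)+\theta.$$
The form $z^*=x^*-ET$ is bounded above on $\operatorname{dom}Ef$, which is a neighbourhood of $0$. So $z^*$ and $ET$ are continuous.

a) *Construction of $u(\omega)$.* Let $Y_0$ be a dense subspace with a finite or countable algebraic basis $(e_k)$. Representatives of the $Te_k$ define linear forms $v(\omega)$ on $Y_0$. Outside one null set, $Y_0\subset X_\omega$ and
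$$\langle v(\omega),y\rangle-\beta(\omega)\le f(y,\omega)\tag{3}$$
for all rational combinations $y$ of the $e_k$.

Fix such an ω. On the span of $e_1,\dots,e_k$, the domain of $f(\cdot,\omega)$ has $0$ as an interior point, and $f(\cdot,\omega)$ is continuous on its interior. So (3) holds on that interior. For any other $y$ in the domain, apply (3) to $ty$ with $0<t<1$, use $f(ty)\le tf(y)+(1-t)f(0)$, and let $t\to1$. Thus (3) holds on $Y_0$.

By I.4 a), $v(\omega)$ extends to a linear form $u(\omega)$ on $X_\omega$ with
$$\langle u(\omega),y\rangle-\beta(\omega)\le f(y,\omega)\qquad\text{for all }y\in X_\omega.\tag{4}$$
We choose this extension arbitrarily for each ω.

b) *Every such choice represents $T$.* Let $U$ be a symmetric neighbourhood of $0$ on which $Ef\le M<\infty$. Fix $y\in X$. For each $j\ge1$, choose $d_j\in Y_0$ with $z_j=j(y-d_j)\in U$. Almost surely, $y\in X_\omega$ and $\langle u,d_j\rangle=Td_j$ for all $j$. Using (1) and (4) at $\pm z_j$, we get a.s.
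$$j\,|\langle u,y\rangle-Ty|=|\langle u,z_j\rangle-Tz_j|\le r_j,\qquad r_j=f(z_j)+f(-z_j)+2\beta.$$
The $r_j$ are measurable and a.s. nonnegative, with $E(r_j)\le2M+2E(\beta)$. Hence $\inf_j r_j/j=0$ a.s., and $\langle u,y\rangle=Ty$ a.s. Since $P$ is complete, $\langle u,y\rangle$ is integrable. Therefore $E(u)=x^*-z^*$.

c) *The tolerances.* Put $\alpha=f(x)-Tx+\beta$, which is nonnegative by (1). By (4) and b), $u(\omega)\in\partial^\#_{\alpha(\omega)}f(x,\omega)$ a.s. The second inequality of (1) becomes
$$E(\alpha)+\langle z^*,z-x\rangle\le\theta\qquad\text{for all }z\in\operatorname{dom}Ef.$$
So $\eta=E(\alpha)\le\theta$ and $z^*\in N_{\theta-\eta}(x)$. This proves (2).

Under (H), $N_{\theta-\eta}(x)=\{0\}$, and we may add the constant $\theta-\eta$ to α. ∎

**II.3.3. Remarks**

a) If $X=\mathbb R^n$, then (H) implies (C), and $X_\omega=X$ a.s. So Theorem II.3.2 contains I.3. By II.1.1, it also applies to every closed convex integrand satisfying (H) on a separable Banach or Fréchet space.

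b) Working first on a countable dense set is Strassen's device [16]. There, continuity of each function gives the extension. Here the extension is arbitrary, and continuity of the mean forces it to be measurable.

c) Unbounded forms already occur for quadratic costs. On $\ell^2$, let $f(x)=\sum\xi_kx_k^2$, where the $\xi_k$ are independent, equal to $k$ with probability $1/k$ and to $0$ otherwise. Then $Ef(x)=\|x\|^2$ and $X_\omega=\{y:\sum\xi_ky_k^2<\infty\}$. At $x=(1/k)$, the form $y\mapsto2\sum\xi_kx_ky_k$ belongs to $\partial_0^\#f(x,\omega)$ and has mean $2x$. Almost surely, infinitely many of its coefficients equal $2$, so $\partial f(x,\omega)$ is empty.

## III - The formula with continuous subgradients

### III.1. Nuclear spaces

**III.1.1. Theorem :** *Let $X$ be separable and nuclear, and let $f$ be a closed convex integrand satisfying (C). Then $f(\cdot,\omega)$ is a.s. finite and continuous at $0$, and (2) holds with $\partial$ in place of $\partial^\#$. If (H) also holds, then (F) holds for all $x$ and all $\theta\ge0$.*

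**Proof :** Put $s(y)=f(y)+f(-y)-2f(0)$. For almost every ω, this function is convex, even, l.s.c., nonnegative and zero at $0$. By (C), there is a continuous seminorm $p$ with $Es\le1$ on $\{p\le1\}$. By convexity, $Es\le p$ on that set.

Take $q,\lambda_k,a_k,x_k$ from (N1), and put $K=\sum\lambda_ks(x_k)$. Then $E(K)\le1$.

Fix $y$ with $q(y)<1$, and let $y_m=\sum_{k\le m}\lambda_k\langle a_k,y\rangle x_k$. Since $|\langle a_k,y\rangle|\le1$, we have $s(y_m)\le K$. Therefore
$$2s(y/2)\le K+s(y-y_m).$$
The last term tends to $0$ in mean, because $p(y-y_m)\to0$. So $2s(y/2)\le K$ a.s.

Apply this to a countable dense subset of $\{q<1\}$, and use lower semicontinuity. Outside one null set, we obtain
$$f(z)+f(-z)\le 2f(0)+K/2<\infty\qquad\text{for all }z\text{ with }q(z)<1/2.$$
Lower semicontinuity also gives $f(-z)\ge f(0)-1$ for $z$ near $0$. So $f(\cdot,\omega)$ is bounded above near $0$, hence continuous at $0$.

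For these ω we have $X_\omega=X$. Every form in $\partial^\#_\eta f(x,\omega)$ is bounded above near $0$, hence continuous. Thus $\partial^\#=\partial$, and Theorem II.3.2 applies. ∎

**III.1.2. Remarks**

a) By II.1.1, hypothesis (H) alone gives (F) for closed convex integrands on $\mathbb R^{\mathbb N}$ and on the spaces $C^\infty$, $\mathcal S$, $\mathcal D$, $\mathcal S'$, $\mathcal D'$ over $\mathbb R^d$.

b) The first assertion is a convex counterpart of the regularization of linear random functionals by Minlos [12] and Itô–Nawata [8], which suggested the use of nuclearity. For probability measures on duals of Fréchet spaces, the converse of Minlos' theorem is due to Mushtari [13]. We now prove a converse for (F).

### III.2. Necessity of nuclearity

**III.2.1. Theorem :** *Let $X$ be a Fréchet space, and suppose that $P$ is not purely atomic. The following are equivalent:*

*(i) $X$ is nuclear.*

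*(ii) Every closed convex integrand satisfying (H) is a.s. finite and continuous on $X$.*

*(iii) Every such integrand satisfies (F) for all $x$ and all $\theta\ge0$.*

*(iv) Every such integrand satisfies (F) for at least one pair $(x,\theta)$.*

**Proof :** Assume (i). Then II.1.1 and III.1.1 give (iii), hence (iv). Moreover, $f(\cdot,\omega)$ is a.s. continuous at $0$ and finite on a countable dense set. Its domain is then a dense convex set with an interior point, so it is all of $X$. This gives (ii).

Now suppose that $X$ is not nuclear. We construct an integrand that contradicts (ii) and (iv).

a) *Forms that are small in mean and large everywhere.* Let $p$ be a seminorm for which (N2) fails. Given a continuous seminorm $q\ge p$ and numbers $\varepsilon,L>0$, choose finitely many nonzero $a_i\in X^*$ with
$$\sum|\langle a_i,\cdot\rangle|\le p,\qquad \sum q^*(a_i)>L/\varepsilon.$$
Divide $[0,1]$ into intervals of lengths $\pi_i=q^*(a_i)/\sum_jq^*(a_j)$, and let $b(t)=\varepsilon a_i/\pi_i$ on the $i$-th interval. The step function $b$ satisfies
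$$\int_0^1|\langle b(t),y\rangle|\,dt\le\varepsilon p(y),\qquad L<q^*(b(t))\le p^*(b(t))<\infty.$$

b) *The integrand.* Choose continuous seminorms $q_m\ge p$, $m\ge1$, whose unit balls form a decreasing base of neighbourhoods of $0$. We define step functions $b_m$ and finite sets $W_m\subset\{q_m\le1\}$ by induction. Put
$$B_m=\sum_{l<m}\max_tp^*(b_l(t)),\qquad \varepsilon_m=2^{-m}\Big(1+\sum_{l<m}\operatorname{card}W_l\Big)^{-1}.$$
Obtain $b_m$ from a) with $q=q_m$, $\varepsilon=\varepsilon_m$ and $L=m+B_m$. Then choose $W_m$ so that, for every $t$, some $w_m(t)\in W_m$ satisfies
$$\langle b_m(t),w_m(t)\rangle>m+B_m.\tag{5}$$

Fix a nonzero $a\in X^*$, and set
$$f(x,t)=\langle a,x\rangle^2+\sum_m\big|\langle b_m(t),x\rangle+2^{-m}t\big|.$$
This is a closed, jointly measurable convex integrand on $X\times[0,1]$, and
$$\langle a,x\rangle^2\le Ef(x)\le\langle a,x\rangle^2+p(x)+1.\tag{6}$$
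So (H) holds and $Ef$ is continuous.

c) *For each $x$, $\partial f(x,t)$ is empty for almost every $t$.* By the choice of the $\varepsilon_l$, the function
$$R(t)=\sum_l\sum_{m<l}\sum_{w\in W_m}|\langle b_l(t),w\rangle|$$
has integral at most $1$. Fix $x$. For almost every $t$, both $R(t)$ and $f(x,t)$ are finite, and none of the numbers $\langle b_l(t),x\rangle+2^{-l}t$ is zero. Fix such a $t$, and let $\sigma_l$ be the signs of these numbers.

For $w\in W_m$, the series $\sum_l|\langle b_l(t),w\rangle|$ converges. By dominated convergence, $r\mapsto f(x+rw,t)$ is differentiable at $0$, with derivative
$$2\langle a,x\rangle\langle a,w\rangle+\sum_l\sigma_l\langle b_l(t),w\rangle.$$
If $u\in\partial f(x,t)$, this derivative equals $\langle u,w\rangle$. Take $w=w_m(t)$. In the sum, the terms with $l<m$ contribute at most $B_m$ in absolute value, and those with $l>m$ at most $R(t)$. By (5), the continuous form $v=u-2\langle a,x\rangle a$ satisfies
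$$|\langle v,w_m(t)\rangle|>m-R(t).$$
This is impossible, because $w_m(t)\to0$.

d) *Transfer to Ω.* Take an atomless set $\Omega_0$ of positive probability, and a random variable ζ that is uniform on $[0,1]$ under $P(\cdot\mid\Omega_0)$. Use $f(x,\zeta(\omega))$ on $\Omega_0$ and $\langle a,x\rangle^2$ elsewhere. Then (6) still holds, and for each $x$ the subdifferential is a.s. empty on $\Omega_0$. This contradicts (ii).

e) *Failure of (F) at every $(x,\theta)$.* We first find $z\in X$ and $z^*\in\partial Ef(z)$ with
$$Ef(z)=Ef(x)+\langle z^*,z-x\rangle-\theta.\tag{7}$$
If $\theta=0$, take $z=x$ and any subgradient.

If $\theta>0$, choose $d$ with $\langle a,d\rangle=1$, and put $\varphi(r)=Ef(x+rd)$. The quotient $(\varphi(r)-\varphi(0)+\theta)/r$ tends to $+\infty$ as $r\downarrow0$ and, by (6), as $r\to\infty$. It therefore attains its minimum γ at some $r_0>0$, and $\gamma\in\partial\varphi(r_0)$. Put $z=x+r_0d$. By I.4 a), there is $z^*\in\partial Ef(z)$ with $\langle z^*,d\rangle=\gamma$, and (7) follows.

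By (7), $z^*\in\partial_\theta Ef(x)$. Suppose that $z^*=E(u)$, with $u\in\partial_\alpha f(x,\cdot)$ a.s. and $E(\alpha)=\theta$. The random variable
$$f(z)-f(x)-\langle u,z-x\rangle+\alpha$$
is nonnegative, and has mean zero by (7). So it vanishes a.s., and $u(\omega)\in\partial f(z,\omega)$ a.s. This contradicts d). ∎

**III.2.2. Remark :** In particular, the forms in Theorem II.3.2 cannot always be replaced by ordinary subgradients in any infinite-dimensional separable Banach space. We claim the necessity of nuclearity only for Fréchet spaces.

## IV - Means that are not countably additive

**IV.1. Definitions :** Let $\mathcal L$ be a vector lattice of real functions on a set Ω, and $E$ a nonzero positive linear functional on $\mathcal L$. A function ψ is *negligible* if, for every $\varepsilon>0$, there is $\phi\in\mathcal L$ with $|\psi|\le\phi$ and $E(\phi)\le\varepsilon$. We assume that $\mathcal L$ contains the negligible functions; they can always be adjoined. We call $\mathcal L$ *complete* if it is complete for the seminorm $E|\cdot|$.

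In this section an integrand is a function $f:\mathbb R^n\times\Omega\to\mathbb R$, convex in $x$, with $f(x,\cdot)\in\mathcal L$ for all $x$. In (F), the tolerance α and the coordinates of the selector $u$ must belong to $\mathcal L$, and $u(\omega)\in\partial_{\alpha(\omega)}f(x,\omega)$ must hold for every ω.

**IV.2. Theorem :** *In the setting of IV.1, the following are equivalent:*

*(i) $\mathcal L$ is complete.*

*(ii) (F) holds for every $n$, every integrand, every $x$ and every $\theta\ge0$.*

*(iii) (F) holds for every integrand when $n=1$, $x=0$ and $\theta=1$.*

**Proof :** (i) ⇒ (ii). The inclusion ⊃ follows from the positivity of $E$. Let $x^*\in\partial_\theta Ef(x)$, and put $g(h)=f(x+h)-f(x)$.

For an integer $R\ge1$, let $M_R\in\mathcal L$ be the maximum of $g$ over the vertices of $[-2R,2R]^n$. By convexity, $|g|\le M_R$ on this cube, and $g$ is Lipschitz with constant $2M_R/R$ on the ball $|h|\le R$.

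The quotient of $\mathcal L$ by its negligible functions is a Banach lattice whose norm is additive on positive elements. By Kakutani's theorem [9], it is lattice isometric to a space $L^1(\mu)$, and $E$ becomes the integral. The classes of the $M_R$, and hence those of all the $g(h)$, vanish outside one σ-finite set. On that set, a change of density makes μ finite.

Apply Lemma II.2.1 with $\ell=x^*$ and $c=\theta$, and choose representatives. We obtain $v\in\mathcal L^n$ and $0\le\beta\in\mathcal L$ such that, with $\psi(h)=\langle v,h\rangle-g(h)$,
$$E(v)=x^*,\qquad E(\beta)\le\theta,\qquad E\big[(\psi(h)-\beta)^+\big]=0\quad\text{for each }h.$$
A function of mean zero may now be positive everywhere, so $v$ need not be a selector at any point. We correct it as follows.

Put $\nu_R=\sup_{|h|\le R}(\psi(h)-\beta)^+$. If $Z$ is a finite ε-net of this ball, then
$$\nu_R\le\max_{h\in Z}(\psi(h)-\beta)^++\varepsilon\Big(\sum_i|v_i|+2M_R/R\Big).$$
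So $\nu_R$ is negligible. Let $\gamma=\beta+\nu_R$. Since ψ is concave and $\psi(0)=0$, we have $\psi(h)\le\gamma|h|/R$ for $|h|>R$. Thus, for all $h$ and all ω,
$$\langle v,h\rangle-\gamma-\gamma|h|/R\le g(h).$$
For each ω, some affine function lies between the concave left side and the convex right side. Its slope $w$ satisfies $|w-v|\le\gamma/R$ and $w\in\partial_\gamma f(x,\omega)$.

Let $d(\omega)$ be the distance from $(v(\omega),\beta(\omega))$ to the closed set
$$\{(w,\eta):\eta\ge0,\ w\in\partial_\eta f(x,\omega)\}.$$
We have shown that $d\le\nu_R+(\beta+\nu_R)/R$. This majorant belongs to $\mathcal L$ and has mean at most $\theta/R$. As $R$ is arbitrary, $d$ is negligible.

Let $(u(\omega),\alpha(\omega))$ be a nearest point of that set. Its coordinates differ from those of $(v,\beta)$ by negligible functions. So they belong to $\mathcal L$, with $E(u)=x^*$ and $E(\alpha)\le\theta$. Since $E\ne0$, we can increase α to make its mean exactly θ.

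(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). By splitting into positive and negative parts and normalizing, it suffices to show that $\sum_{k\ge1}\phi_k$ converges in mean whenever $0\le\phi_k\in\mathcal L$ and $\sum E(\phi_k)=1$. Put
$$f(y)=\sum_k\phi_k\,(2^{-k}y-1)^+,\qquad m=\sum_k2^{-k}E(\phi_k).$$
For each $y$ the first sum has finitely many nonzero terms, so $f$ is an integrand. We have $f(0)=0$ and $Ef(y)\ge my-1$, so $m\in\partial_1Ef(0)$.

By (iii), there are $u,\alpha\in\mathcal L$ with $E(u)=m$, $E(\alpha)=1$ and $r(y)=f(y)-uy+\alpha\ge0$ for all $y$. Then
$$E\,r(2^j)=\sum_{k>j}(1-2^{j-k})E(\phi_k)\longrightarrow0.$$
On $[2^j,2^{j+1}]$ the function $r$ is affine, with constant term $\alpha-\sum_{k\le j}\phi_k$. Hence
$$\alpha-\sum_{k\le j}\phi_k=2r(2^j)-r(2^{j+1}),$$
which tends to $0$ in mean. ∎

**IV.3. Remarks**

a) For the ordinary expectation, (i) is the Riesz–Fischer theorem, and we recover I.3. For the Riemann integral on $[0,1]$, (i) fails, so (F) fails for some integrand.

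b) Formula (F) holds for the mean value of Besicovitch almost periodic sequences, and for every finitely additive probability whose $L^1$ space is complete. Some extensions of asymptotic density are of this kind [1].

c) It also holds when $E$ is the limit along a free ultrafilter on $\mathbb N$. There the usual rule $\partial Ef=E\{\partial f\}$ is false: for $f(x,k)=(x^2+1/k)^{1/2}$, its two sides at $0$ are $[-1,1]$ and $\{0\}$. Formula (F) remains true at $\theta=0$ because a tolerance of mean zero need not vanish.

d) Theorem IV.2 concerns $\mathbb R^n$ only. Sections II and III use countable additivity.

## V - Applications

We return to a countably additive probability $P$.

### A - Expectation of a random convex set

**V.1. Proposition :** *Let $X$ be a nuclear Fréchet space. Let $C(\omega)\subset X^*$ be nonempty, convex and weak\* closed, with support function $\chi^*_{C(\omega)}(x)$ integrable for every $x$. Then $C(\omega)$ is a.s. weak\* compact, and $E\{C\}$ is the weak\* compact convex set with support function $E(\chi^*_C)$.*

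**Proof :** The integrand $f=\chi_C^*$ is closed and satisfies (H), and $\partial f(0,\omega)=C(\omega)$. By II.1.1 and III.1.1, the sublinear functions $Ef$ and, a.s., $f(\cdot,\omega)$ are continuous. Their subdifferentials at $0$ are therefore weak\* compact. Formula (F) with $\theta=0$ gives $E\{C\}=\partial Ef(0)$. ∎

This extends the property recalled in [5], I.3. Compactness of the values is here a conclusion.

### B - Approximate solutions of a stochastic program

**V.2. Proposition :** *Let $X$ be a separable Fréchet space, $f$ a closed convex integrand satisfying (H), and $\theta\ge0$. Then $Ef(\bar x)\le\inf Ef+\theta$ if and only if there are $\alpha\in\mathcal L^1_+(\theta)$ and linear forms $u(\omega)$ on $X_\omega$, with $E(u)=0$, such that a.s.*
$$f(\bar x,\omega)-\langle u(\omega),\bar x\rangle\le\inf_{y\in X_\omega}\big[f(y,\omega)-\langle u(\omega),y\rangle\big]+\alpha(\omega).$$
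*Moreover, if $J$ is a continuous linear map from a nuclear Fréchet space $Y$ into $X$, then a.s. $J(Y)\subset X_\omega$ and $u(\omega)\circ J$ is continuous.*

**Proof :** The condition on $\bar x$ means that $0\in\partial_\theta Ef(\bar x)$, so the equivalence follows from II.1.1 and II.3.2. By III.1.1, $f(J\,\cdot,\omega)$ is a.s. bounded above near $0$ in $Y$. Hence $J(Y)\subset X_\omega$, and $u(\omega)\circ J$ is bounded above near $0$. ∎

For example, on $X=L^r(\mathbb R^d)$ with $1\le r<\infty$, hypothesis (H) alone gives multipliers that decouple the scenarios of a closed convex integrand. Their restrictions to $\mathcal S$ are a.s. tempered distributions.
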